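# Timeline Selection: Optimal Approximation under the Layout Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well one can choose the events of a timeline. The input consists of $N$ timestamped events and a monotone submodular objective, and every time window of a given length may contain at most $n$ chosen events. Althoff et al. (KDD 2015) proved that a greedy algorithm is a $1/3$-approximation, and local search for exchange systems gives $1/2-\varepsilon$. We give a deterministic $(1-1/e-\varepsilon)$-approximation that runs in time $N^{1/\varepsilon+O(1)}$ for every $n$. Both the ratio and the order of the exponent are optimal: for each fixed $n$, any algorithm with this guarantee needs $N^{\Omega(1/\varepsilon)}$ value queries. So $1-1/e$ is the approximation threshold, but in contrast to cardinality and matroid constraints, no polynomial-time algorithm attains it. For explicit coverage objectives, the threshold is unattainable under ETH and the order of the exponent is optimal under Gap-ETH. Finally, with a fixed, sufficiently large polynomial query budget and growing $n$, the best ratio is $1-1/e-\Theta(1/n)$.

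## 1. Introduction

A timeline has room for few of the events in a person's life. The chosen events should be relevant and varied, and their boxes must fit on the screen. The TimeMachine system of Althoff, Dong, Murphy, Alai, Dang and Zhang [2] expresses the first requirement by a monotone submodular function $\mathrm{Rel}$. It expresses the second by a *layout constraint*: all boxes have the same width, and at most $n$ may be stacked above any point of the time axis.

The main theorem of [2] (Theorem 3.4 there) is that greedy selection achieves $1/3$ of the optimum. The best guarantee we know to follow from published results for all $n$ is $1/2-\varepsilon$, by local search in 2-exchange systems [14]. In the other direction, the problem contains the cardinality-constrained problem, so no constant ratio above $1-1/e$ is possible [11, 22]. Section 5 discusses these results.

**Present work.** We close this gap and determine the cost of approaching $1-1/e$. Our contributions are the following.

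1. For every $k$, we give a deterministic algorithm with ratio $1-1/e-1/k$ and running time $N^{k+O(1)}$ (Theorem 3.2).
2. We give a randomized algorithm with ratio $1-1/e-1/n$ and running time $N^{O(1)}$ (Theorem 3.4).
3. We prove that $N^k$ value queries cannot yield a ratio better than $1-1/e-\Omega(1/(nk))$ (Theorem 4.2). The loss of the first algorithm is therefore optimal up to a constant factor for fixed $n$. The same holds for the second algorithm for a fixed polynomial budget.
4. We prove corresponding running-time lower bounds for explicitly given weighted coverage functions (Theorem 4.3).

Both algorithms apply to every monotone submodular objective, including $\mathrm{Rel}$. The lower bounds concern the classes of submodular and coverage functions, and we do not claim them for the particular features used in $\mathrm{Rel}$.

## 2. Timeline Optimization Problem

Let $E$ be a set of $N\ge2$ events, where event $a$ has timestamp $\tau(a)$. Rescale time so that boxes have width 1. A set $T\subseteq E$ is *feasible* for height $n$ if

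$$|\{a\in T:\tau(a)\in[t,t+1)\}|\le n\qquad\text{for all }t\in\mathbb R .$$

We may assume $1\le n\le N$. The objective $f:2^E\to\mathbb R_{\ge0}$ is monotone and submodular and is accessed by value queries. All set functions in this paper vanish on $\emptyset$. We write $f(A\mid B)=f(A\cup B)-f(B)$ and $[k]=\{1,\dots,k\}$, and $T^*$ denotes an optimal feasible set.

A *track* is a set of events whose timestamps differ pairwise by at least 1.

**Lemma 2.1.** *A union of $n$ tracks is feasible. Conversely, every feasible set can be partitioned into $n$ tracks, some possibly empty.*

*Proof.* A window $[t,t+1)$ contains at most one event of each track. For the converse, list a feasible set as $a_1,a_2,\dots$ in time order. Feasibility gives $\tau(a_{i+n})\ge\tau(a_i)+1$, so each residue class of indices modulo $n$ is a track. ∎

## 3. Event Selection

Section 3.1 describes the main algorithm and Section 3.2 proves its guarantee. Section 3.3 gives a faster method for large $n$.

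### 3.1 Optimization Algorithm

We cut the time axis into short blocks by the shifting technique [3, 16] and treat an entire track inside a block as a single element. This turns the layout constraint into a partition matroid, on which we run the local search of Buchbinder and Feldman [4].

Fix an integer $k\ge1$ and call the intervals $[i,i+1)$, $i\in\mathbb Z$, *columns*. For a shift $s\in\{0,\dots,k\}$, delete every $(k+1)$-st column:

$$E_s=\{a\in E:\lfloor\tau(a)\rfloor\not\equiv s \pmod{k+1}\}.$$

A *block* is a nonempty set consisting of all events between two consecutive deleted columns. Events in different blocks are more than 1 apart. A track inside a block has at most $k$ events.

Give each block $n$ *slots*, so there are at most $nN$ slots in total. A *configuration* assigns to each slot $j$ a track $B_j$ inside its block and a color $c_j\in[k]$. For $J\subseteq[k]$, let $T_J$ be the union of the tracks whose color lies in $J$. By Lemma 2.1, $T_{[k]}$ is always feasible, and every feasible subset of $E_s$ arises in this way.

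With $q=1+1/k$, define the potential

$$\Psi=\sum_{\emptyset\ne J\subseteq[k]}\alpha_{|J|}\,f(T_J),\qquad \alpha_i=\frac{q^{i-1}}{i\binom ki}.$$

Let $f_{\max}=\max_a f(\{a\})$ and $\theta=f_{\max}/(nNk(k+1))$.

> **Algorithm 1: BlockTimeline**
>
> 1. For each shift $s\in\{0,\dots,k\}$:
>    - Start with empty tracks and arbitrary colors.
>    - While reassigning the track and color of one slot raises $\Psi$ by more than $\theta$, make such a change.
>    - Record $T_{[k]}$.
> 2. Return the recorded set $\hat T$ of largest value.

### 3.2 Approximation Guarantee

The next lemma is the analysis of [4, Proposition 1.1], adapted to slots. We include the proof to keep the error term explicit.

**Lemma 3.1.** *When the search for shift $s$ stops, every feasible $O\subseteq E_s$ satisfies*
$$f(T_{[k]})\ge(1-q^{-k})f(O)-nN\theta.$$

*Proof.* Write $O=\bigcup_j O_j$, where $O_j$ is a track in the block of slot $j$. Let $T_J^{-j}$ be the union defining $T_J$ with slot $j$ left out. Assigning track $O_j$ and color $c$ to slot $j$ changes $\Psi$ by

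$$\sum_{J\ni c}\alpha_{|J|}f(O_j\mid T_J^{-j})-\sum_{J\neq\emptyset}\alpha_{|J|}\big(f(T_J)-f(T_J^{-j})\big)\le\theta. \tag{1}$$

Monotonicity and submodularity give

$$\sum_j f(O_j\mid T_J^{-j})\ge\sum_j f(O_j\mid T_J)\ge f(O)-f(T_J).$$

The function $X\mapsto f(\bigcup_{j\in X}B_j)$ on sets of slots is also submodular. Grouping the slots by color therefore gives

$$\sum_j\big(f(T_J)-f(T_J^{-j})\big)\le\sum_{c\in J}\big(f(T_J)-f(T_{J\setminus\{c\}})\big).$$

Let $\mu_i$ be the average of $f(T_J)$ over $|J|=i$, so $\mu_0=0$. Average (1) over $c\in[k]$, sum over $j$, and apply the last two inequalities. The result is

$$\sum_{i=1}^k\frac{q^{i-1}}k\big(f(O)-\mu_i\big)\le\sum_{i=1}^kq^{i-1}(\mu_i-\mu_{i-1})+nN\theta .$$

Since $\sum_{i=1}^k q^{i-1}/k=q^k-1$, this rearranges to

$$(q^k-1)f(O)\le\sum_{i=1}^k\big(q^i\mu_i-q^{i-1}\mu_{i-1}\big)+nN\theta=q^kf(T_{[k]})+nN\theta .$$

Divide by $q^k\ge1$. ∎

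**Theorem 3.2.** *For all $n$ and $k$, a feasible set $\hat T$ with*
$$f(\hat T)\ge\Big(1-\frac1e-\frac1k\Big)f(T^*)$$
*can be found deterministically with $N^{k+O(1)}$ value queries and operations. The constant in the exponent is absolute.*

*Proof.* If $k>N$, use exhaustive search. Otherwise run Algorithm 1.

The $k+1$ sets $T^*\setminus E_s$ partition $T^*$. By submodularity,
$$\sum_s\big(f(T^*)-f(T^*\cap E_s)\big)\le f(T^*),$$
so some shift has $f(T^*\cap E_s)\ge f(T^*)/q$. Apply Lemma 3.1 to this set. Since $q^{k+1}\ge e$ and $f_{\max}\le f(T^*)$,

$$f(\hat T)\ge\Big(\frac1q-\frac1{q^{k+1}}-\frac1{k(k+1)}\Big)f(T^*)\ge\Big(1-\frac1e-\frac1k\Big)f(T^*).$$

For the running time, note that $0\le\Psi\le ekNf_{\max}$. Each search thus makes $N^{O(1)}$ changes. A block has at most $\sum_{i\le k}\binom Ni\le(eN/k)^k$ tracks, and evaluating $\Psi$ takes at most $2^k$ queries. As $(2e/k)^k\le e^2$, finding one change costs $N^{k+O(1)}$. ∎

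### 3.3 Tall Displays

When $n$ is large, we can give up one row and avoid enumerating tracks. The *multilinear extension* $F(x)$ is the expected value of $f$ on a set containing each event $a$ independently with probability $x_a$. We use two known facts about it.

**Lemma 3.3** ([5]; see also [13]). *The function $F$ is convex along every direction $\mathbf 1_a-\mathbf 1_b$. Moreover, let $\mathcal P\subseteq[0,1]^E$ be a down-closed polytope that contains the unit vectors and admits polynomial-time linear optimization. For any $\delta>0$, continuous greedy finds in time $\mathrm{poly}(N,1/\delta)$ a random $x\in\mathcal P$ with*
$$\mathbb E F(x)\ge(1-1/e-\delta)\max\{f(S):\mathbf 1_S\in\mathcal P\}.$$

**Theorem 3.4.** *A randomized algorithm running in time $N^{O(1)}$ finds a feasible set $\hat T$ with*
$$\mathbb E f(\hat T)\ge\Big(1-\frac1e-\frac1n\Big)f(T^*).$$

*Proof.* Let $\mathcal P$ consist of the vectors in $[0,1]^E$ with mass at most $n$ in every window. It suffices to impose this for windows starting at a timestamp. Take $x$ from Lemma 3.3 with $\delta=1/(3n)$, and put $y=(1-1/n)x$. Since $F$ is concave along nonnegative directions,
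$$\mathbb EF(y)\ge(1-1/n)\,\mathbb EF(x)\ge(1-1/e-1/n)f(T^*).$$

Sort the events by time and apply pipage rounding [1, 23] in this order. That is, take the first two fractional coordinates and transfer mass between them until one is integral. Choose the direction at random so that the expected change of the vector is zero. Repeat this step, and if a single fractional coordinate remains, round it up with probability equal to its value. By convexity and multilinearity, the expectation of $F$ never decreases.

It remains to check feasibility. Consider a prefix of the order with initial mass $Y$. While it has two fractional coordinates, each transfer takes place inside it and preserves its mass. When it first has at most one, its integral coordinates sum to $\lfloor Y\rfloor$, and they never change again. Its final mass is therefore $\lfloor Y\rfloor$ or $\lceil Y\rceil$.

The events of a window form the difference of two prefixes and have initial mass at most $n-1$. Their final mass is an integer strictly below $n+1$. ∎

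## 4. Limits of Event Selection

Algorithm 1 loses value by leaving some columns empty. We now show that a loss of this order is unavoidable. Section 4.1 constructs the instances, Section 4.2 analyzes them, and Section 4.3 states the resulting lower bounds.

### 4.1 Hard Timelines

The objective has two parts. The first is hard to approximate beyond $1-1/e$, and reaching that ratio requires filling almost every column. The second nests one hard problem inside another, which forces its ratio below $1-1/e$ when every column is full. Leaving a column empty helps the second part and hurts the first. We weight the parts so that this trade never pays.

We use functions on *labels* that are divided into nonempty *groups*. A *transversal* contains exactly one label of each group. We identify sets with their indicator vectors and write $|z|=\sum_jz_j$.

**Definition 4.1.** A function $\Phi:[0,1]^A\to[0,1]$ is *diminishing* if $\Phi(0)=0$, $\Phi$ is nondecreasing, and for every $d\ge0$ the increment $\Phi(z+d)-\Phi(z)$ is nonincreasing in $z$ wherever it is defined.

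On sets, a diminishing function is monotone and submodular.

Fix the height $n$ and positive integers $m,p,r$, and put
$$K=nm,\qquad P=np,\qquad L=Pr.$$
The construction takes three functions with values in $[0,1]$:

- an *inner* function $h$, monotone and submodular, on $r$ groups of labels;
- an *outer* function $\Phi$, diminishing, on $K$ groups of $p$ labels each;
- a *global* function $G$, monotone and submodular, on $KL$ groups of labels.

**Cells.** Distribute the outer groups among $m$ *gadgets*, with $n$ groups per gadget. We call the outer labels *lanes*, so each gadget has $P$ lanes. Number the lanes of each gadget arbitrarily. Lane $j$ then has a gadget $g(j)\in[m]$ and a *rank* $\rho(j)\in[P]$. For each column $i\in[L]$, lane $j$ has a *cell* at time

$$g(j)(L+2)+i+\frac{P-\rho(j)}P .$$

The last term is the lane's *offset*. It lies in $[0,1)$ and decreases with the rank. Cells in different gadgets are more than 1 apart.

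For $\ell\in[r]$, the $\ell$-th *special* cell of lane $j$ is its cell in column $(\rho(j)-1)r+\ell$. Within a gadget, lanes with later special cells thus have smaller offsets.

**Events.** A cell that is not special contains one event for each global label. The $\ell$-th special cell of a lane contains one event for each pair of a global label and an inner label from group $\ell$. Each event has the time of its cell as its timestamp.

**Objective.** Let $\Gamma(T)$ be the set of global labels occurring in $T$. Let $\Lambda_j(T)$ be the set of inner labels occurring on events of $T$ in lane $j$. Define

$$f(T)=L\cdot G(\Gamma(T))+\Phi(z(T)),\qquad z_j(T)=h(\Lambda_j(T)). \tag{2}$$

### 4.2 Value of a Hard Timeline

Let
$$\lambda(t)=1-\frac1e+\frac{t-1}e .$$
This is the tangent to the concave function $1-e^{-t}$ at $t=1$, so $\lambda(t)\ge1-e^{-t}$.

**Lemma 4.1.** *The function $f$ in (2) has the following properties.*

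*(a) It is monotone and submodular, with values in $[0,L+1]$.*

*(b) If each of $h,\Phi,G$ has a transversal of value 1, then $f(T^*)=L+1$.*

*(c) Let $0<\gamma\le1$. Suppose that $h\le1-\gamma$ on every transversal and that, for all $z$ and $S$,*
$$\Phi(z)\le\lambda\Big(\frac{|z|}K\Big)+\frac\gamma{12},\qquad G(S)\le\lambda\Big(\frac{|S|}{KL}\Big)+\frac\gamma{12L}.$$
*Then $f(T^*)\le(L+1)(1-1/e)-\gamma/5$.*

*Proof.* (a) Duplicating elements and adding elements of no value both preserve monotone submodularity. Hence $G\circ\Gamma$ and all $z_j$ are monotone and submodular, and $\Phi\circ z$ is monotone.

For $S\subseteq T$ and $a\notin T$, let $d=z(T\cup\{a\})-z(T)$ and $d'=z(S\cup\{a\})-z(S)$. Then $0\le d\le d'$ and $z(S)\le z(T)$, so
$$\Phi(z(T)+d)-\Phi(z(T))\le\Phi(z(S)+d)-\Phi(z(S))\le\Phi(z(S)+d')-\Phi(z(S)).$$
Thus $\Phi\circ z$ is submodular.

(b) Take the $K$ lanes of the outer transversal, and choose one event from each of their $KL$ cells. This gives $n$ tracks in each gadget, so the set is feasible. Choose the global labels of these events to form the global transversal. In each chosen lane, choose the inner labels to form the inner transversal. Then $G(\Gamma(T))=1$, and $z(T)$ is the indicator vector of the outer transversal.

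(c) Let $T$ be feasible. Partition it into $n$ tracks and split each track by gadget. This gives $K$ *pieces*, some possibly empty. A piece $Q$ has at most one event per column, so it leaves $W_Q=L-|Q|$ columns of its gadget empty.

*We claim that $Q$ uses special cells of at most $1+W_Q$ lanes.* From each such lane, pick one event of $Q$ in a special cell. In time order, the picked events have strictly decreasing offsets. But if a track has events in two adjacent columns, the second offset is at least the first. So $Q$ leaves a column empty between any two consecutive picked events. This proves the claim.

The inner labels that $Q$ uses in one lane belong to different groups, so their value under $h$ is at most $1-\gamma$. Put $w=\frac1K\sum_QW_Q\geq0$. The claim and the subadditivity of $h$ give
$$|z(T)|\le(1-\gamma)\sum_Q(1+W_Q)=(1-\gamma)(1+w)K.$$
Also $|\Gamma(T)|\le|T|=K(L-w)$. Therefore

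$$
\begin{aligned}
f(T)&\le L\,\lambda(1-w/L)+\lambda\big((1-\gamma)(1+w)\big)+\gamma/6\\
&=(L+1)(1-1/e)-\gamma(1+w)/e+\gamma/6 .
\end{aligned}
$$

The bound follows because $1/e-1/6>1/5$. ∎

### 4.3 Lower Bounds

**Theorem 4.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n,k\ge1$ and $N\ge(2nk)^{C_0}$ be integers. For every randomized algorithm that makes at most $N^k$ value queries and returns a feasible set $\hat T$, some instance with $N$ events, height $n$ and positive optimum has*
$$\mathbb Ef(\hat T)\le\Big(1-\frac1e-\frac{c_0}{nk}\Big)f(T^*).$$
*Queries to infeasible sets are allowed.*

The full proof is in Appendix A.1. It hides a transversal of value 1 in each of $h$, $\Phi$ and $G$. With $r=\Theta(k)$ inner groups, $N^k$ queries cannot distinguish the resulting instance from one satisfying Lemma 4.1(c). The relative gap has order $1/L=\Theta(1/(nk))$.

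For fixed $n$, Theorems 3.2 and 4.2 show that the query complexity of ratio $1-1/e-\varepsilon$ is $N^{\Theta(1/\varepsilon)}$ for small constant $\varepsilon$. In particular, polynomially many queries cannot achieve $1-1/e$. Nor is there a $(1-1/e-\varepsilon)$-approximation scheme using $g(\varepsilon)N^{O(1)}$ queries, for any function $g$.

The difficulty remains when the objective is given explicitly. We use two standard hypotheses about deterministic algorithms for 3-CNF formulas with $M$ clauses.

- **ETH**, in its sparsified form [17]: for some $\beta>0$, satisfiability cannot be decided in time $O(2^{\beta M})$.
- **Gap-ETH** [10, 21]: for some $\beta,\gamma>0$, time $O(2^{\beta M})$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.

**Theorem 4.3.** *Fix integers $n,k\ge1$. Consider instances $I$ of height $n$ whose objective is an explicitly listed weighted coverage function.*

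*(a) Under ETH, there is $\varepsilon>0$ such that no deterministic algorithm with running time $O(|I|^k)$ has ratio $1-1/e-\varepsilon$. Hence no deterministic polynomial-time algorithm has ratio $1-1/e$.*

*(b) Under Gap-ETH, this holds with $\varepsilon=c_1/(nk)$, where $c_1>0$ is independent of $n$ and $k$.*

The full proof is in Appendix A.2. It takes $\Phi$ and $G$ from Feige's reduction [11] and uses partial assignments as inner labels.

## 5. Related Work

Althoff et al. [2] obtain $1/3$ by showing that the layout constraint is a 2-system. More structure is available. For $n=1$, the feasible sets are the independent sets of a unit interval graph. Such graphs are claw-free, so their independent sets form a 2-exchange system, for which Feldman, Naor, Schwartz and Ward [14] achieve $1/2-\varepsilon$. This extends to all $n$ by Lemma 2.1, after placing $n$ copies of the time axis side by side. Theorem 3.2 exceeds $1/2$ from $k=8$ on.

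For intervals of arbitrary lengths and $n=1$, a ratio of $1/4$ is due to Feldman [12], and Chekuri and Quanrud [6] obtain it deterministically. Contention resolution also gives ratios tending to $1-1/e$ as $n\to\infty$ [12, 13]. That approach samples events independently and must allow for fluctuations of order $\sqrt n$ in each window. Theorem 3.4 uses equal widths to reduce this allowance to one event.

Our algorithms are built from known tools. Shifting is due to Baker [3] and to Hochbaum and Maass [16]. Chuzhoy, Ostrovsky and Rabani [8] enumerate schedules within blocks to obtain $1-1/e-\varepsilon$ for unweighted job interval selection. The potential $\Psi$ comes from Buchbinder and Feldman [4], who build on Filmus and Ward [15]. Pairwise rounding in a fixed order is known in statistics as ordered pivotal sampling, after Deville and Tillé [9].

The main new ingredient is the construction of Section 4. Its component functions follow the hidden-solution method [22, 24] and Feige's reduction [11]. Used alone, these components only exclude ratios above $1-1/e$. Li, Liu and Vondrák [20] earlier combined a $(1-1/e)$-hard instance with a second obstacle, in order to bound the number of adaptive rounds needed near $1-1/e$. Recently, Chekuri et al. [7] showed that submodular bipartite matching becomes much harder when the matching must be perfect. Timelines with no empty columns play a similar role here, although our feasible sets are closed under taking subsets.

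## 6. Future Work

**Joint dependence on height and time.** For all sufficiently large $k$, the smallest loss below $1-1/e$ achievable with $N^k$ queries lies between $c_0/(nk)$ and $\min\{1/n,2/k\}$. These bounds have the same order when either parameter is fixed. We do not know the answer when both grow.

**Objectives with few features.** In $\mathrm{Rel}$, each event covers only four features: an entity, a date and two paths. A ratio above $1-1/e$ may be possible for this subclass.

**Interactive running times.** Algorithm 1 is much slower than greedy selection. It remains open what ratio is possible in nearly linear time when $n$ is small.

## 7. Conclusions

The approximation threshold for monotone submodular maximization under the layout constraint is $1-1/e$ at every height. A deterministic algorithm comes within $\varepsilon$ of it in time $N^{1/\varepsilon+O(1)}$. At every fixed height, an exponent of order $1/\varepsilon$ is necessary, so the threshold itself cannot be reached with polynomially many queries.

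## A. Appendix

### A.1 Proof of the Query Lower Bound

**Definition A.1.** Consider $R$ groups of $b$ labels each, a transversal $\sigma$, and $0<\delta<1$. For $z\in[0,1]^{[R]\times[b]}$, put
$$x=\frac1R\sum_{j\in\sigma}z_j\in[0,1],\qquad y=\frac{|z|}R-x .$$
Let $u(x)=e^{-x}$ for $x\le\delta$ and $u(x)=e^{-\delta}(1+\delta-x)$ for $x\ge\delta$. The *planted* and *null* functions are

$$H_\sigma(z)=\min\Big\{1,\frac{1-u(x)e^{-y}}{1-\delta}\Big\},\qquad H_0(z)=\min\Big\{1,\frac{1-e^{-|z|/R}}{1-\delta}\Big\}.$$

**Lemma A.1.** *Both functions are diminishing, $H_\sigma(\sigma)=1$, and $H_0(z)\le\lambda(|z|/R)+\delta$. For fixed $z$ and a uniformly random transversal $\sigma$,*
$$\Pr[H_\sigma(z)\ne H_0(z)]\le\Big(\frac e{\delta^2b}\Big)^{\delta R}.$$

*Proof.* On $[0,1]$, the function $u$ is positive, decreasing, convex and continuously differentiable. The partial derivatives of $1-u(x)e^{-y}$ are $-u'(x)e^{-y}$ and $u(x)e^{-y}$. Both are nonnegative and nonincreasing in $x$ and $y$. So before truncation, increments in nonnegative directions are nonnegative and nonincreasing in $z$.

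Truncating such a function $\phi$ at 1 changes its increment to
$$\min\{\phi(z+d)-\phi(z),\ \max(0,1-\phi(z))\},$$
which is still nonnegative and nonincreasing. Hence $H_\sigma$ is diminishing. The same argument with $e^{-x}$ in place of $u(x)$ applies to $H_0$.

We have $H_\sigma(\sigma)=1$ because $u(1)\le\delta$. The bound on $H_0$ follows from $(1-\delta)H_0(z)\le\lambda(|z|/R)$ and $H_0\le1$.

For the last statement, first suppose $|z|\ge R/\delta$. Then $y\ge1/\delta-1\ge\ln(1/\delta)$, and both functions equal 1. Otherwise, $X=Rx$ is a sum of independent $[0,1]$-valued variables with mean $|z|/b<R/(\delta b)$. The two functions agree unless $X>\delta R$. Apply the Chernoff bound $\Pr[X\ge t]\le(e\,\mathbb EX/t)^t$ with $t=\delta R$. ∎

*Proof of Theorem 4.2.* Use the construction of Section 4.1 with
$$m=\lfloor N^{1/4}\rfloor,\qquad r=100k,\qquad p=6\cdot48^2,$$
so that $L=100pnk$. Take the three functions from Definition A.1 with the parameters below. The last column is the bound from Lemma A.1.

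| Function | Groups $R$ | Group size $b$ | $\delta$ | Probability of disagreement is at most |
|---|---|---|---|---|
| $h$ | $r$ | $m$ | $1/10$ | $(100e/m)^{10k}$ |
| $\Phi$ | $K$ | $p$ | $1/48$ | $2^{-K/48}$ |
| $G$ | $KL$ | $pL^2$ | $1/(48L)$ | $2^{-K/48}$ |

If $C_0$ is a sufficiently large absolute constant, then $N\ge(2nk)^{C_0}$ implies

$$m\ge n^2p^2L^4r,\qquad m^{1/10}\ge100e,\qquad 2\cdot2^{-m/48}\le m^{-7k}. \tag{3}$$

There are $KpL$ cells, $KpL^3$ global labels and $rm$ inner labels. The number of events is thus at most $n^2p^2L^4r\,m^3\le m^4\le N$. Add events that the objective ignores until there are exactly $N$.

Let $f_0$ be the objective (2) built from the three null functions. Let $f_\sigma$ be built from the three planted functions, where $\sigma$ now denotes a triple of independent uniform transversals. The events and timestamps do not depend on $\sigma$.

By Lemma 4.1(b), $f_\sigma$ has optimum $L+1$. Since $\lambda(1)+1/10<3/4$, Lemma 4.1(c) applies to $f_0$ with $\gamma=1/4$. So every feasible $T$ satisfies

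$$f_0(T)\le(L+1)(1-1/e)-1/20. \tag{4}$$

Fix any set $T$, and let $z^0(T)$ be the vector in (2) computed with the null inner function. We have $f_\sigma(T)=f_0(T)$ whenever all of the following hold:

- the two inner functions agree on each of the $Kp$ sets $\Lambda_j(T)$;
- the two outer functions agree at $z^0(T)$;
- the two global functions agree on $\Gamma(T)$.

None of these evaluation points depends on $\sigma$. By (3) and $Kp\le m^2$,

$$\Pr[f_\sigma(T)\ne f_0(T)]\le m^2m^{-9k}+2\cdot2^{-m/48}\le2m^{-7k}.$$

Now fix the algorithm's random bits and run it on $f_0$. Its queries and output form at most $N^k+1\le(m+1)^{4k}\le m^{5k}$ sets. With probability at least $1-2m^{-2k}\ge1-1/m$, the function $f_\sigma$ agrees with $f_0$ on all of them. In that case the algorithm returns the same set on $f_\sigma$, and its value obeys (4).

Averaging over $\sigma$ and the random bits, the expected ratio is at most

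$$1-\frac1e-\frac1{20(L+1)}+\frac1m\le1-\frac1e-\frac1{40(L+1)}.$$

Some fixed $\sigma$ therefore satisfies this bound. As $L=100pnk$ and $p$ is an absolute constant, the theorem follows. ∎

### A.2 Proof of the Coverage Lower Bound

We use Feige's theorem in the form stated by Kapralov, Post and Vondrák [19, Section 2].

**Lemma A.2** ([11, 19]). *For every $\eta>0$ there are constants $p,s$ and a polynomial-time reduction from 3-SAT to set systems over a universe $U$, consisting of $R$ groups of $p$ sets of size $s$, with the following properties.*

- *If the formula is satisfiable, some transversal partitions $U$.*
- *Otherwise, any $\ell\le2R$ sets cover at most a $1-(1-1/R)^\ell+\eta$ fraction of $U$.*

We need the following consequence.

**Lemma A.3.** *For every $0<\eta<1$ there are constants $p,d$ and a polynomial-time procedure that either decides a given 3-CNF formula or outputs a set system with $R$ groups of $p$ sets such that:*

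- *every item lies in at most $d$ sets;*
- *if the formula is satisfiable, some transversal covers all items;*
- *otherwise, every collection $S$ of sets covers at most a $\lambda(|S|/R)+\eta$ fraction of the items.*

*A union of disjoint copies of the system has the same properties, with $R$ the total number of groups.*

*Proof.* Apply Lemma A.2 with $\eta'=\eta/3$. If $|U|\ne Rs$, the formula is unsatisfiable. If $R<1/\eta'$, decide it by trying all transversals.

In the remaining case, for $\ell\le2R$,
$$e^{-\ell/R}-(1-1/R)^\ell\le\ell\big(e^{-1/R}-1+1/R\big)\le\frac{\ell}{2R^2}\le\eta' .$$
So for an unsatisfiable formula, $\ell$ sets cover at most a $\lambda(\ell/R)+2\eta'$ fraction. This also holds for $\ell>2R$, because $\lambda(2)=1$.

An item lies in $p$ sets on average. Delete the items lying in more than $d=\lceil p/\eta'\rceil$ sets. They form at most an $\eta'$ fraction of $U$, so the deletion raises any covered fraction by at most $\eta'$.

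The statement about copies holds because $\lambda$ is affine. ∎

The next lemma supplies the inner function.

**Lemma A.4.** *Fix $r\ge2$. Given a 3-CNF formula with $M$ clauses, in time $\mathrm{poly}(M)\,2^{3M/r}$ one can either decide it or construct $r$ groups of subsets of a universe $V$ of size $\mathrm{poly}(M)$. If the formula is satisfiable, some transversal covers $V$. The construction can be chosen to have either of the following further properties.*

*(i) If every assignment violates at least a $\gamma$ fraction of the clauses, every transversal misses at least a $\gamma$ fraction of $V$.*

*(ii) If the formula is unsatisfiable, every transversal misses at least a $\kappa/r^2$ fraction of $V$, where $\kappa>0$ is an absolute constant.*

*Proof.* (i) Let $V$ be the set of clauses. Divide the at most $3M$ variables evenly into $r$ parts. Group $\ell$ has one set for each assignment to part $\ell$, consisting of the clauses in which that assignment makes a literal true.

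(ii) Divide the clauses evenly into $r$ parts. Group $\ell$ has one set for each assignment to the variables of part $\ell$ that satisfies this part. If a group is empty, the formula is unsatisfiable.

Let $\mathrm{Enc}$ be a polynomial-time binary code for full assignments, with length $D=\mathrm{poly}(M)$ and relative distance at least an absolute constant $\kappa$ [18]. The universe $V$ contains a separate copy of $[D]\times\{0,1\}$ for each pair $\ell<\ell'$.

Consider an assignment $a$ from either group of such a pair. Let $\bar a$ agree with $a$ on the variables shared by the two parts and be zero elsewhere. In the copy for this pair, $a$ covers

- $\{(i,\mathrm{Enc}(\bar a)_i):i\in[D]\}$ if it belongs to group $\ell$;
- $\{(i,1-\mathrm{Enc}(\bar a)_i):i\in[D]\}$ if it belongs to group $\ell'$.

Two consistent assignments cover their entire copy. Two inconsistent assignments miss at least $\kappa D$ items. A satisfying assignment gives a pairwise consistent transversal, whereas for an unsatisfiable formula every transversal contains an inconsistent pair. Since $|V|=r(r-1)D$, the claim follows. ∎

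*Proof of Theorem 4.3.* Let $\beta\le1$ be the constant in the relevant hypothesis, and put $r=\lceil6k/\beta\rceil$. We construct an instance from a formula with $M$ clauses, stopping early if one of the procedures above decides it.

**The three functions.** For (a), use Lemma A.4(ii) and put $\gamma=\kappa/r^2$. For (b), use Lemma A.4(i) with the constant $\gamma$ of Gap-ETH. In both cases let $h$ be the covered fraction of $V$.

Apply Lemma A.3 with $\eta=\gamma/12$ to obtain the outer system. Let it have $R_1$ groups and constants $p,d$. This fixes $L=npr$. Apply the lemma again with $\eta=\gamma/(12L)$ to obtain the global system, with $R_2$ groups. Put $m=R_1R_2$ and $K=nm$. Take disjoint copies so that the outer system has $K$ groups and the global system has $KL$ groups.

Let $G$ be the covered fraction in the global system. Denote the outer sets by $A_j\subseteq U$, and let

$$\Phi(z)=\frac1{|U|}\sum_{u\in U}\Big(1-\prod_{j:\,u\in A_j}(1-z_j)\Big).$$

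This is the multilinear extension of the outer covered fraction. Its partial derivatives are nonnegative and nonincreasing, so it is diminishing. For an unsatisfiable formula, taking expectations in the affine bound of Lemma A.3 gives $\Phi(z)\le\lambda(|z|/K)+\gamma/12$.

By Lemma 4.1, the optimum is $L+1$ in the satisfiable case. In the negative case of the hypothesis, it is at most $(L+1)(1-1/e)-\gamma/5$.

**The objective is a coverage function.** This is clear for the term $L\cdot G(\Gamma(T))$. For the other term, let $J_u=\{j:u\in A_j\}$, so $|J_u|\le d$. For each $u\in U$ and each tuple $(v_j)_{j\in J_u}\in V^{J_u}$, create an item of weight $1/(|U|\,|V|^{|J_u|})$. An event in a special cell of lane $j$ covers this item exactly when $j\in J_u$ and the event's inner label covers $v_j$.

For fixed $u$, the fraction of tuples left uncovered by $T$ is $\prod_{j\in J_u}(1-z_j(T))$. The total covered weight is therefore $\Phi(z(T))$.

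**Running time.** The quantities $n,r,\gamma,p,d,L$ do not depend on $M$. So the instance has $\mathrm{poly}(M)$ items and at most $\mathrm{poly}(M)\,2^{3M/r}$ events, and it can be written down in time $\mathrm{poly}(M)\,2^{3M/r}$.

Put $\varepsilon=\gamma/(6(L+1))$. An algorithm with ratio $1-1/e-\varepsilon$ distinguishes the two cases. If it runs in time $O(|I|^k)$, the total time is
$$\mathrm{poly}(M)\,2^{3kM/r}\le\mathrm{poly}(M)\,2^{\beta M/2},$$
which contradicts the hypothesis. This proves (a).

In case (b), $\gamma$ and hence $p$ are independent of $n$ and $k$. Thus $L=npr=O(nk)$ and $\varepsilon\ge c_1/(nk)$, as required. ∎
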